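\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Question}[Theorem]{Question}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbf{1}}

\begin{document}

\title{The exact scope of the small-ball method\\ for convex classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small-ball method derives an isomorphic lower bound on the quadratic empirical
process from a small-ball estimate and a bound on a Rademacher average. We show that
for a convex, centrally symmetric class and an arbitrary distribution, every lower
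bound that survives the removal of a fixed proportion of the sample arises in this way,
provided that one may ignore the sample points outside a single deterministic event.

The reason is a dichotomy. The probability space splits into a visible part, on which
the localized Rademacher average is small, and an invisible part, on which class
members of negligible $L_2$ norm approximately fit any prescribed bounded function.
The visible part determines, to any fixed accuracy, the outcome of a majority vote over
blocks and, for uniformly integrable classes, the value of the isomorphic constant.
The price is a constant factor in the sample size and in the radius.
\end{abstract}

\section{Introduction}

This article is concerned with the following question.

\begin{Question}\label{qu:main}
Let $H$ be a class of square-integrable functions on $(\Omega,\mu)$ and let
$X,X_1,X_2,\dots$ be independent with law $\mu$. Which conditions on $H$ and $\mu$ are
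both necessary and sufficient for
\begin{equation}\label{eq:theta}
\theta_N(r)=\inf_{\{f\in H:\ \|f\|\ge r\}}\frac1N\sum_{i=1}^N\frac{f^2(X_i)}{\|f\|^2}
\end{equation}
to be bounded away from zero, and what is its value then?
\end{Question}

Here and below $\|\cdot\|$ is the norm of $L_2(\mu)$. We focus on convex, centrally
symmetric classes. They appear in the study of sections of convex bodies, and in
regression over a convex class $F$, where $H=F-F$.

In heavy-tailed problems one usually wants the lower bound to be \emph{stable} in the
sense of Mendelson \cite{MenExt}: it should persist when some of the terms in
\eqref{eq:theta} are deleted. Stability under the deletion of a fixed proportion of the
terms is equivalent, up to the values of the constants, to the statement
\begin{equation}\label{eq:esb}
\bigl|\{i\le N: |f(X_i)|\ge\kappa\|f\|\}\bigr|\ge\delta N
\qquad\text{for all } f\in H \text{ with } \|f\|\ge r .
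\end{equation}
The main tool for proving \eqref{eq:esb} is the small-ball method \cite{KM,MenACM}.

\begin{Theorem}[\cite{MenACM}]\label{thm:SBM}
Let $H$ be star-shaped around $0$ and let $\Pr(|f(X)|\ge2\kappa\|f\|)\ge4\delta$ for all
$f\in H$. If
\begin{equation}\label{eq:classical}
\frac1r\,\E\sup_{\{f\in H:\ \|f\|\le r\}}
\Bigl|\frac1N\sum_{i=1}^N\eps_if(X_i)\Bigr|
\end{equation}
is at most $c\kappa\delta$, where the $\eps_i$ are independent random signs, then
\eqref{eq:esb} holds with probability at least $1-2\exp(-c(\delta)N)$.
\end{Theorem}

In \cite{MenExt} the method was developed into a sufficient condition for almost
isometric bounds that hold on most blocks of the sample. Much less is known about
necessity.

\begin{description}
\item{$\bullet$} For linear functionals of a gaussian vector, Gordon's bound
\cite{Gor} is sharp on convex cones \cite{ALMT}. This extends to independent
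coordinates, up to errors measured against the ambient dimension \cite{OT}. For general
distributions the gaussian width is the wrong parameter, even under a small-ball
condition; see \cite{Zhao} and also \cite{FXZT}.

\item{$\bullet$} The expected uniform deviation of empirical means from true means is
characterized, up to absolute constants, by the theorem of Bednorz and Martynek
\cite{BM}. But knowing $1-\theta_N(r)$ up to a constant factor does not distinguish
$\theta_N(r)=1/2$ from $\theta_N(r)=0$. Results of that kind do not reach the
isomorphic regime.

\item{$\bullet$} The naive converse of Theorem~\ref{thm:SBM} is false. In
Section~\ref{sec:inv} we give a convex, symmetric class of linear functionals of a
vector with iid subgaussian coordinates, for which \eqref{eq:esb} holds at a bounded
radius and sample size, while \eqref{eq:classical} stays large up to arbitrarily large
$r$ and $N$.
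\end{description}

In that example the method fails because it tries to use all the sample points, and a
fixed proportion of them are useless. We show that this can always be repaired by
ignoring those points. For a measurable set $V\subset\Omega$ put
\begin{equation}\label{eq:R}
R_N(V,r)=\frac1r\,\E\sup\Bigl\{\frac1N\sum_{i=1}^N\eps_i(f\IND_V)(X_i):\
f\in H,\ \|f\|\le r,\ \|f\|_N\le r\Bigr\},
\end{equation}
where $\|f\|_N^2=N^{-1}\sum_{i\le N}f^2(X_i)$. This is a local Rademacher average
\cite{BBM}, localized in both the true and the empirical norm. It never exceeds
\eqref{eq:classical}.

\begin{Theorem}\label{thm:intro}
There are absolute constants $c$ and $C$ with the following property. Let
$0<\kappa,\delta\le1$ and $0<\xi<\frac14\min\{\kappa,\delta\}$.
\begin{description}
\item{$(1)$} Let $H$ be star-shaped around $0$ and let $N\ge16\xi^{-6}$. Suppose that
some $V\subset\Omega$ satisfies $R_N(V,r)\le c\xi^9$ and
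$$
\Pr\bigl(X\in V,\ |f(X)|\ge\kappa\|f\|\bigr)\ge\delta
\qquad\text{for all } f\in H \text{ with } \|f\|\ge r.
$$
Then with probability at least $1-\exp(-2\xi^2N)$, \eqref{eq:esb} holds with the
constants $\kappa-2\xi$ and $\delta-3\xi$.

\item{$(2)$} Let $H$ be convex and centrally symmetric, and suppose that
\eqref{eq:esb} holds with probability larger than $\exp(-2\xi^2N)$. Let $0<\rho\le1$ and
$K=\lceil C\rho^{-2}\xi^{-5}\rceil$. Then some $V\subset\Omega$ satisfies
$R_{KN}(V,Kr)\le\rho$ and
$$
\Pr\bigl(X\in V,\ |f(X)|\ge(\kappa-4\xi)\|f\|\bigr)\ge\delta-4\xi
\qquad\text{for all } f\in H \text{ with } \|f\|\ge Kr.
$$
\end{description}
\end{Theorem}

The main point is part $(2)$. Nothing is assumed about $\mu$, one event serves the
entire class, and $\kappa$ and $\delta$ are recovered with arbitrarily small loss.
Because the loss is small, the same event also identifies the value of $\theta_N(r)$
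for uniformly integrable classes. It also answers a two-sided form of the question on
majority votes that was posed in \cite{MenExt}.

\begin{Question}\label{qu:vote}
Split the sample into $n$ blocks of size $m$ and fix $t>0$. On what proportion of the
blocks is the empirical norm of $f$ at least $t\|f\|$, for the worst $f\in H$ with
$\|f\|\ge r$?
\end{Question}

These results follow from a structure theorem, Theorem~\ref{thm:main}. Its closest
predecessor is Talagrand's theorem \cite{Tal} that a bounded class which is not
Glivenko--Cantelli shatters almost every sample from some set of positive measure.
That theorem is asymptotic. For a fixed sample, the theorems of Elton \cite{Elt} and of
Mendelson and Vershynin \cite{MV} turn a large Rademacher average into a shattered set
of proportional size, which depends on the sample. Question~\ref{qu:main} requires
more. The set must be deterministic at a finite sample size, its complement must have
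a small Rademacher average, and the functions that fit prescribed values on it must be
small both in $L_2(\mu)$ and on the rest of the sample.

\vskip0.3cm
Let us fix some notation. Absolute constants are denoted by $c$ and $C$. For a finite
set of indices $I$ we write $\|f\|_I^2=|I|^{-1}\sum_{i\in I}f^2(X_i)$, and $\|f\|_s$ when
$I=\{1,\dots,s\}$. Set $\bar f=f/\|f\|$, and let $D$ be the unit ball of $L_2(\mu)$.
Members of $H$ are functions rather than equivalence classes. To avoid questions of
measurability, we assume that each set of functions over which a supremum or an infimum
is taken has a countable subset which is sequentially dense for simultaneous pointwise
and $L_2$ convergence. This is automatic in finite dimension.

\section{Invisible sets}\label{sec:inv}

We first describe the obstruction to a lower bound.

\begin{Definition}\label{def:inv}
Let $0<\rho\le1$. A set $A\subset\Omega$ is \emph{invisible} with parameters
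$(N,r,\rho)$ if for every measurable function $g$ with $|g|\le\rho r\IND_A$ and every
integer $s\ge1$,
\begin{equation}\label{eq:inv}
\E\inf_{h\in H}\bigl(\|h\|^2+\|h-g\|_s^2\bigr)\le27\,r^2\,\frac sN .
\end{equation}
\end{Definition}

When $s$ is much smaller than $\rho^2N$, the function $h$ looks like $g$ on the sample
and like $0$ in $L_2(\mu)$. In the language of \cite{BLLT}, the class overfits benignly
on $A$. Adding such an $h$ to a member of $H$ erases its values on $A$ and hardly
changes its norm.

\begin{Lemma}\label{lem:erase}
Let $H$ be convex and centrally symmetric, and let $V^c$ be invisible with parameters
$(N,r,\rho)$. Let $B\ge1$, $\alpha=\rho/B$, $0<\beta<1$, $0<\gamma\le1/4$ and
$s\le\beta\gamma^2\alpha^2N/27$. Fix $f\in H$ with $\|f\|\ge r$. With probability at
least $1-\beta$ there is a function $f'$ such that $\|f'-\bar f\|\le\gamma$ and
\begin{equation}\label{eq:erase}
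f'=\bar f\IND_V+\bar f\IND_{V^c}\IND_{\{|\bar f|>B\}}+e,\qquad \|e\|_s\le\gamma ,
\end{equation}
and such that $(\alpha r/2)f'$ belongs to $H$ and has norm at least $\alpha r/4$.
\end{Lemma}

\begin{proof}
Apply \eqref{eq:inv} to $g=-\alpha r\bar f\IND_{V^c}\IND_{\{|\bar f|\le B\}}$. By Markov's
inequality, with probability at least $1-\beta$ there is $h\in H$ with
$\|h\|^2+\|h-g\|_s^2\le(\gamma\alpha r)^2$. Take $f'=\bar f+h/(\alpha r)$ and
$e=(h-g)/(\alpha r)$. Then $(\alpha r/2)f'$ is the midpoint of $\alpha r\bar f\in H$ and
$h$, and $\|f'\|\ge3/4$.
\end{proof}

The middle term in \eqref{eq:erase} is handled by the following notion, a variant of
the tail cutoff of \cite{MenExt}.

\begin{Definition}\label{def:cutoff}
Given $H$ and $r$, a number $B\ge1$ is an \emph{$(m,\xi)$-cutoff} if
$$
\Pr\bigl(\|\bar f\IND_{\{|\bar f|>B\}}\|_m>\xi\bigr)\le\xi
\qquad\text{for all } f\in H \text{ with }\|f\|\ge r.
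$$
\end{Definition}

By Chebyshev's inequality and the union bound, $B=(m/\xi)^{1/2}$ is a cutoff for every
class. If $\E\bar f^2\IND_{\{|\bar f|>B\}}\le\xi^3$ for all the functions in question,
then $B$ is a cutoff for every $m$. Thus for uniformly integrable classes, and in
particular under an $L_q$--$L_2$ norm equivalence with $q>2$, the cutoff does not
depend on $m$.

\subsection{Two examples}

\subsubsection*{A nontrivial invisible set}

Fix $a>0$ and let $\Lambda=\sqrt{\log d}$. Let $X=(x_0,\dots,x_d)$ have iid symmetric
coordinates, with $|x_j|=\Lambda$ with probability $a/d$ and $|x_j|=1$ otherwise. (Rare
spikes are used in a similar way in \cite{LM}.) For large $d$ the coordinates are
subgaussian with an absolute constant and have variance $1+o(1)$. Let $H$ consist of the
functionals $t_0x_0+\sum_{j\ge1}u_jx_j$ with $t_0\in\R$ and $\sum|u_j|\le1$. Let $V$ be
the event that $|x_j|=1$ for all $j$, so that $\mu(V)\to e^{-a}$ as $d\to\infty$.

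On $V$ one has $|f|\ge|t_0|-1$. Hence, for $r>2$,
$$
|f|\ge(1-2/r-o(1))\|f\|\quad\text{on } V,\qquad\text{whenever }\|f\|\ge r .
$$
In particular, \eqref{eq:esb} holds with $r=5$, $\kappa=1/2$ and $\delta=e^{-a}/2$ with
high probability once $N\ge c(a)$.

Now fix any $N$ and $r>2$ and let $d\to\infty$. With probability $1-o(1)$, no sample
point has a spike at the coordinate $0$ and no coordinate has a spike in two sample
points. For $X_i\notin V$ let $j(i)$ be the position of a spike. Given $y\in[-r,r]^N$,
put $u_{j(i)}=y_i/X_{i,j(i)}$, and set the other $u_j$ to $0$. Then $\sum|u_j|=o(1)$ and
$\sum_ju_jX_{i,j}=y_i\IND_{V^c}(X_i)+o(1)$. Choosing $y_i=(1-o(1))r\eps_i$ gives
$$
R_N(\Omega,r)\ge1-e^{-a}-o(1),
$$
however large $N$ and $r$ are. Choosing $t_0=r$ and $y_i=-rX_{i,0}$ shows that
$\theta_N(r)$ is within $4/r+o(1)$ of the proportion of sample points that lie in $V$.
So $\theta_N(r)$ can stay close to any prescribed value in $(0,1)$ over an arbitrarily
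long range of $N$ and $r$.

\subsubsection*{The role of convexity and symmetry}

Let $\mu$ be uniform on $\{1,\dots,d\}$, with $d$ large, and let
$$
H=\bigl\{\lambda(1+h):\ \lambda\ge0,\ \|h\|_{L_\infty}\le1/2,\ \|h\|\le d^{-1/4}\bigr\}.
$$
Every nonzero $f\in H$ satisfies $\bar f\ge0.4$ everywhere. If $N\le\sqrt d$ one can
take $h=-1/2$ on the sample and $h=0$ elsewhere, and then $\bar f(X_i)<0.6$ for all $i$.
Yet for any event $V$, the probability $\Pr(X\in V,\ \bar f(X)\ge t)$ equals
$\mu(V)+o(1)$ for all $t\le0.9$. Thus no event reproduces the empirical behaviour of the
class, and part $(2)$ of Theorem~\ref{thm:intro} fails. The class $H$ is convex but not
symmetric. The class $H\cup(-H)$ behaves in the same way, and is symmetric and
star-shaped but not convex.

\section{The main result}

The main result states that invisible sets account for the whole Rademacher average.

\begin{Theorem}\label{thm:main}
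Let $H$ be convex and centrally symmetric. For every $N\ge1$, $r>0$ and $0<\rho\le1$
there is a measurable set $V\subset\Omega$ such that
\begin{description}
\item{$(1)$} $R_N(V,r)\le4\rho$, and
\item{$(2)$} $V^c$ is invisible with parameters $(N,r,\rho)$.
\end{description}
If $H$ is only symmetric and star-shaped around $0$, the same is true with the following
change in \eqref{eq:inv}: for every $k\ge1$, the infimum is taken over averages of $k$
members of $H$, and $7r^2/k$ is added to the right-hand side.
\end{Theorem}

To answer Question~\ref{qu:vote}, let $I_1,\dots,I_n$ be consecutive blocks of $m$
indices, and set
\begin{align*}
Q_{n,m}(r,t)&=\inf_{\{f\in H:\ \|f\|\ge r\}}\frac1n\bigl|\{j:\|\bar f\|_{I_j}\ge t\}\bigr|,\\
q_m(V,r,t)&=\inf_{\{f\in H:\ \|f\|\ge r\}}\Pr\bigl(\|\bar f\IND_V\|_m\ge t\bigr),
\end{align*}
both being $1$ if there is no such $f$. The first quantity is the worst outcome of the
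vote. The second is deterministic, and involves one function and one block at a time.

\begin{Theorem}\label{thm:vote}
There is an absolute constant $C$ with the following property. Let $H$ be convex and
centrally symmetric, let $N\ge1$, $r>0$, $0<\xi\le1/4$ and $B\ge1$, and put
$K=\lceil C(B/\xi)^{16}\rceil$. Let $V$ satisfy the conclusion of
Theorem~\ref{thm:main} with $\rho=(\xi/B)^6/6400$. If $B$ is an $(m,\xi)$-cutoff and
$0<t\le1$, then each of the following holds with probability at least
$1-\exp(-2\xi^2n)$:
\begin{align*}
Q_{n,m}(r,\,t-2\xi)&\ge q_m(V,r,t)-3\xi &&\text{if } nm\ge N \text{ and } n\ge K,\\
Q_{n,m}(r/K,\,t+4\xi)&\le q_m(V,r,t)+4\xi &&\text{if } nm\le N/K .
\end{align*}
\end{Theorem}

The same event gives the value asked for in Question~\ref{qu:main}.

\begin{Corollary}\label{cor:theta}
Let $H$, $K$ and $V$ be as in Theorem~\ref{thm:vote}. Assume that $H$ has members of
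norm at least $r$, and that all of them satisfy
$\E\bar f^2\IND_{\{|\bar f|>B\}}\le\xi^2$. Then for all integers $1\le N_1\le N/K$ and
$N_2\ge N$,
$$
\E\,\theta_{N_1}(r/K)-13\xi\ \le\
\inf_{\{f\in H:\ \|f\|\ge r\}}\frac{\|f\IND_V\|^2}{\|f\|^2}
\ \le\ \E\,\theta_{N_2}(r)+\xi .
$$
\end{Corollary}

\begin{Remark}
Theorem~\ref{thm:main} has absolute constants. In its consequences the loss is
polynomial in $B/\xi$, and the exponents have not been optimized. These consequences are
therefore sharp up to constants when $\kappa$, $\delta$, $\xi$ and $B$ are fixed. We do
not claim a sharp converse when $\delta$ tends to $0$ with $N$, as happens for bounded
subsets of $L_p$ at small radii in \cite{MenExt}.
\end{Remark}

\begin{Remark}
The last part of Theorem~\ref{thm:main} applies to the functionals given by $p$-sparse
vectors or by matrices of rank at most $p$. Taking $k=K$, the function $f'$ of
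Lemma~\ref{lem:erase} has sparsity or rank at most $(K+1)p$. Hence part $(2)$ of
Theorem~\ref{thm:intro} holds for these classes, with a larger $C$, if \eqref{eq:esb} is
assumed at level $(K+1)p$.
\end{Remark}

\subsubsection*{Invariant classes}

Call a group $G$ of measure-preserving bijections of $\Omega$ ergodic if the constants
are the only $G$-invariant elements of $L_2(\mu)$. Translations of a compact group and
rotations of a sphere are examples.

\begin{Corollary}\label{cor:group}
Let $H$ be convex, centrally symmetric and invariant under an ergodic group. Then in
Theorem~\ref{thm:main} one may take $V=\Omega$ or $V=\emptyset$.
\end{Corollary}

The middle term in Corollary~\ref{cor:theta} is then $0$ or $1$, so that
$\E\,\theta_{N_1}(r/K)>13\xi$ implies $\E\,\theta_{N_2}(r)\ge1-\xi$. For uniformly
integrable invariant classes, an isomorphic lower bound automatically improves to an
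almost isometric one.

\subsubsection*{Vectors with convex concentration}

Under a concentration assumption neither the event nor the empirical localization is
needed, and the condition in Theorem~\ref{thm:SBM} is itself necessary.

\begin{Theorem}\label{thm:conc}
Let $X$ be a symmetric, isotropic vector in $\R^d$ such that
$\E\exp(|\Phi(X)-\E\Phi(X)|/\sigma)\le2$ for every convex $1$-Lipschitz function $\Phi$.
For $0<\kappa,\delta,\rho\le1$ there is an integer $K=K(\sigma,\kappa,\delta,\rho)$ with
the following property. Let $T\subset\R^d$ be a closed, convex, symmetric set that
contains a vector of length $Kr$, and let $H=\{\langle t,\cdot\rangle:t\in T\}$. If
\eqref{eq:esb} holds with probability at least $1/2$, then \eqref{eq:classical}, with
$KN$ and $Kr$ in place of $N$ and $r$, is at most $\rho$.
\end{Theorem}

The assumption holds for vectors with independent, uniformly bounded coordinates and
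for vectors that satisfy a Poincar\'e inequality (see \cite{BLM}). By the first example
in Section~\ref{sec:inv}, it cannot be replaced by the assumption that the coordinates
are iid and subgaussian.

\section{Proofs}

Replacing $H$ by $H/r$, we assume that $r=1$ unless stated otherwise.

\subsection{Proof of Theorem \ref{thm:main}}

The argument has three steps.
\begin{description}
\item{$(1)$} To a way of selecting $f\in H$ that correlates with the signs in
\eqref{eq:R} we attach a function on $\Omega$, its profile, which records where the
correlation comes from.
\item{$(2)$} We average the selected function over all but a small part of the sample.
Its $L_2$ norm collapses, while at the retained points it reproduces the profile.
\item{$(3)$} A variational argument gives a single profile that dominates all the others
on average. The set $V$ is where that profile is small.
\end{description}

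The second step rests on a classical fact \cite{Hoe,ES}.

\begin{Lemma}\label{lem:var}
Let $U_1,\dots,U_p$ be iid and let $Y$ be square-integrable. If the law of
$(U_1,\dots,U_p,Y)$ is invariant under permutations of the $U_i$, then for $q\le p$,
$$
\operatorname{Var}\bigl(\E(Y|U_1,\dots,U_q)\bigr)\le\frac qp\operatorname{Var}(Y).
$$
\end{Lemma}

\begin{proof}
Let $\sum_SY_S$ be the orthogonal Hoeffding decomposition of $\E(Y|U_1,\dots,U_p)$. The
variance of $\E(Y|U_i,\,i\in I)$ equals $\sum_{\emptyset\ne S\subset I}\E Y_S^2$, and it
is the same for all $I$ of size $q$. Average over $I$. A nonempty $S$ is contained in
a proportion at most $q/p$ of these sets.
\end{proof}

Let $H$ be symmetric and star-shaped around $0$, and write $Z_i=(X_i,\eps_i)$. A
\emph{rule} is a random element $F$ of a finite subset of $H\cap D$, defined jointly
with $Z_1,\dots,Z_N$ and possibly using additional randomness, such that
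\begin{description}
\item{(R1)} the law of $(Z_1,\dots,Z_N,F)$ is invariant under permutations of the $Z_i$;
\item{(R2)} this law does not change when $F$ and all the $\eps_i$ change sign;
\item{(R3)} $\E F^2(X_1)\le1$.
\end{description}
The \emph{profile} of $F$ is $w(x)=\E(\eps_1F(X_1)|X_1=x)$. By (R3), $\|w\|\le1$. By
(R2), $\E(F(X_1)|X_1)=0$, and
\begin{equation}\label{eq:odd}
\E F(x)=0\ \text{ for all }x\in\Omega,\qquad \E\bigl(F(X_1)|Z_1\bigr)=\eps_1w(X_1).
\end{equation}
Let $W\subset L_2(\mu)$ be the set of all profiles. It contains $0$.

\begin{Lemma}\label{lem:W}
The set $W$ is convex. If $w\in W$ and $|g|\le|w|$, then $g\in W$. For every $V$,
$$
R_N(V,1)\le\sup_{w\in W}\E (w\IND_V)(X).
$$
\end{Lemma}

\begin{proof}
Choosing between two rules by an independent coin gives a rule, which proves convexity.

Let $F$ have profile $w$ and write $g=aw$ with $|a|\le1$. Let $U_i$ be iid, uniform on
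$[-1,1]$ and independent of everything else, and put
$\eps_i'=\eps_i\operatorname{sgn}(a(X_i)-U_i)$. The $\eps_i'$ are independent random
signs, independent of the $X_i$. With respect to $(X_i,\eps_i')_{i\le N}$, the same $F$
satisfies (R1)--(R3), and its profile is $aw$.

Finally, fix $\gamma>0$. By separability there is a finitely valued
$F=F(Z_1,\dots,Z_N)\in H\cap D$ with $\|F\|_N\le1$ and
$$
\E\frac1N\sum_{i=1}^N\eps_i(F\IND_V)(X_i)\ge R_N(V,1)-\gamma .
$$
Take an independent uniform permutation $\pi$ and an independent random sign $\eta$.
Then $\eta F$ is a rule with respect to $(X_{\pi(i)},\eta\eps_{\pi(i)})_{i\le N}$, and
the left-hand side equals $\E(w\IND_V)(X)$ for its profile $w$.
\end{proof}

Let $H_k$ be the set of averages of $k$ members of $H$.

\begin{Lemma}\label{lem:fit}
For all $g\in W$ and $s,k\ge1$,
$$
\E\inf_{h\in H_k}\bigl(\|h\|^2+\|h-g\|_s^2\bigr)\le\frac{27s}N+\frac7k .
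$$
\end{Lemma}

\begin{proof}
If $4s>N$, take $h=0$ and use $\|g\|\le1$. Otherwise, let $F$ be a rule with profile
$g$, let $\mathcal G$ be the $\sigma$-algebra generated by $Z_1,\dots,Z_{4s}$, and put
$h_0=\E(F|\mathcal G)$.

Apply Lemma~\ref{lem:var} to $Y=F(x)$, which is centred by \eqref{eq:odd}, and integrate
with respect to $\mu$. This gives
$$
\E\|h_0\|^2\le\frac{4s}N\,\E\|F\|^2\le\frac{4s}N .
$$
Next, condition on $Z_1$ and apply Lemma~\ref{lem:var} to $Y=F(X_1)$ and the variables
$Z_2,\dots,Z_N$. We have $h_0(X_1)=\E(F(X_1)|\mathcal G)$, and by \eqref{eq:odd} the
conditional mean of $Y$ is $\eps_1g(X_1)$. Hence
$$
\E\bigl(h_0(X_1)-\eps_1g(X_1)\bigr)^2\le\frac{4s-1}{N-1}\,\E F^2(X_1)\le\frac{4s}N .
$$
By (R1), the same holds for every index $i\le4s$.

Following Maurey's sampling argument, let $h\in H_k$ be the average of $k$ copies of $F$
that are conditionally independent given $\mathcal G$. Its conditional mean is $h_0$,
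and its conditional variance at any point is $1/k$ times that of $F$. Therefore
\begin{equation}\label{eq:two}
\E\|h\|^2\le\frac{4s}N+\frac1k,\qquad
\E\bigl(h(X_i)-\eps_ig(X_i)\bigr)^2\le\frac{4s}N+\frac1k\quad(i\le4s).
\end{equation}

It remains to remove the signs. Let $\mathcal A$ be the event that at least $s$ of
$\eps_1,\dots,\eps_{4s}$ equal $1$. By Chebyshev's inequality,
$\Pr(\mathcal A^c)\le s/(s+1)^2\le1/4$. On $\mathcal A$, let $I$ consist of the first $s$
indices with $\eps_i=1$. Given the signs, $(X_i)_{i\in I}$ is an iid sample from $\mu$.
Thus
\begin{align*}
\frac34\,\E\inf_{h'\in H_k}\bigl(\|h'\|^2+\|h'-g\|_s^2\bigr)
&\le\E\,\IND_{\mathcal A}\bigl(\|h\|^2+\|h-g\|_I^2\bigr)\\
&\le\E\|h\|^2+\frac1s\sum_{i=1}^{4s}\E\bigl(h(X_i)-\eps_ig(X_i)\bigr)^2 .
\end{align*}
By \eqref{eq:two} the last expression is at most $5(4s/N+1/k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
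We use a change of density in the spirit of \cite{Mau}. Let $W_+$ be the convex set of
nonnegative profiles. The functional $J(w)=\E\log(\rho+w(X))$ is bounded on $W_+$. Put
$\tau=\rho^2/8$, choose $w\in W_+$ with $J(w)\ge\sup_{W_+}J-\tau/2$, and set
$$
V=\{x:\ w(x)<\rho\}.
$$

If $|g|\le\rho\IND_{V^c}$ then $|g|\le w$, so $g\in W$ by Lemma~\ref{lem:W}.
Lemma~\ref{lem:fit} now gives the assertion on averages of $k$ functions. If $H$ is
convex then $H_k=H$, and $(2)$ follows by letting $k\to\infty$.

To prove $(1)$, take $w'\in W_+$ and let $u=(w'-w)/(\rho+w)$. Then $u\ge-1$ and
$\|u\|\le2/\rho$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$
\frac\tau2\ge J\bigl((1-\tau)w+\tau w'\bigr)-J(w)=\E\log(1+\tau u)
\ge\tau\,\E u-\frac{4\tau^2}{\rho^2}.
$$
Hence $\E u\le1$, that is, $\E\frac{\rho+w'}{\rho+w}\le2$. On $V$ the denominator is at
most $2\rho$, so $\E w'\IND_V\le4\rho$. The absolute value of every profile belongs to
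$W_+$, and $(1)$ follows from Lemma~\ref{lem:W}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:group}]
If $R_N(\Omega,1)\le4\rho$, take $V=\Omega$. Otherwise there is $w\in W$ with
$\E w>\rho$. If $F$ is a rule with profile $w$ and $\phi\in G$, then $F\circ\phi$ is a
rule with respect to $(\phi^{-1}X_i,\eps_i)_{i\le N}$, with profile $w\circ\phi$. So $W$
contains the convex hull of the orbit of $w$. The closure of this hull has a unique
element of minimal norm. That element is invariant, and hence is the constant $\E w$.

Let $w_l\in W$ converge to this constant. If $|g|\le\rho$, the functions
$\operatorname{sgn}(g)\min\{|g|,|w_l|\}$ belong to $W$ and converge to $g$ in $L_2(\mu)$.
By Minkowski's inequality, the square root of the left-hand side in Lemma~\ref{lem:fit}
is a $1$-Lipschitz function of $g\in L_2(\mu)$. Thus \eqref{eq:inv} holds for $g$, and
one may take $V=\emptyset$.
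\end{proof}

\subsection{The small-ball method on the visible set}

The supremum in \eqref{eq:R} involves only functions of bounded empirical norm. A
function that violates a stable lower bound, on the other hand, may take huge values at
a few sample points. The next lemma overcomes this by a leave-one-out argument, similar
to the one behind the sampling lemma of \cite{GW}. It is followed by symmetrization with
a quadratic offset, as in \cite{LRS}.

We use the contraction inequality \cite{LT} in the following form. If the $\phi_i$ are
$L$-Lipschitz, then for any finite family of pairs $(a_f,v_f)\in\R\times\R^n$,
\begin{equation}\label{eq:contr}
\E\max_f\Bigl(a_f+\sum_i\eps_i\phi_i(v_{f,i})\Bigr)
\le\E\max_f\Bigl(a_f+L\sum_i\eps_iv_{f,i}\Bigr).
\end{equation}
By conditioning it suffices to check this for one sign. In that case twice the left-hand
side is at most $\max_{f,f'}(a_f+a_{f'}+L|v_f-v_{f'}|)$, which is twice the right-hand
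side.

\begin{Lemma}\label{lem:visible}
Let $H$ be star-shaped around $0$ and let $R_N(V,1)\le\rho_0$, where $0<\rho_0\le1$. Let
$B\ge1$, and let $\chi:[0,\infty)\to[0,1]$ be nondecreasing and $L$-Lipschitz. Put
$$
u_f=\min\{f^2,B^2\}\IND_V,\qquad Y_j(f)=\chi\Bigl(\frac1m\sum_{i\in I_j}u_f(X_i)\Bigr).
$$
If $nm\ge N$, then
$$
\Delta:=\E\sup_{f\in H\cap D}\frac1n\sum_{j=1}^n\bigl(\E Y_j(f)-Y_j(f)\bigr)
\le20LB^3\sqrt{\rho_0}+\frac{2L}{\sqrt n}.
$$
\end{Lemma}

\begin{proof}
Write $M=nm$ and $\lambda=\sqrt{\rho_0}$. We first claim that
\begin{equation}\label{eq:offset}
\E\sup_{f\in H\cap D}\frac1M\sum_{i=1}^M\bigl(\eps_i(f\IND_V)(X_i)-\lambda f^2(X_i)\bigr)
\le\lambda .
\end{equation}
By averaging over the subsets of $\{1,\dots,M\}$ of size $N$, it is enough to consider
$M=N$. Let $S\in[0,1]$ be the supremum in \eqref{eq:R}. If $\|f\|_N\le1$, the average in
\eqref{eq:offset} is at most $S$. If $\|f\|_N=a>1$, then $f/a$ is admissible in
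\eqref{eq:R}, so the average is at most $aS-\lambda a^2\le S^2/(4\lambda)$. In both cases
it is at most $S/\lambda$, and $\E S\le\lambda^2$ gives \eqref{eq:offset}.

By monotone convergence we may restrict the supremum in $\Delta$ to a finite, ordered
subset of $H\cap D$. Let $F$ be the first maximizer of
$\Psi(f)=\sum_j(\E Y_j(f)-Y_j(f))$. We show that
\begin{equation}\label{eq:loo}
\E F^2(X_i)\le B^2+2\qquad(i\le M).
\end{equation}
For $b\in\{0,B^2\}$, let $\Psi^b$ be obtained from $\Psi$ by replacing the value
$u_f(X_i)$ by $b$ for every $f$, the expectations being left unchanged. Let $F^b$ be the
first maximizer of $\Psi^b$. It is independent of $X_i$. If $X_i\notin V$, then
$\Psi=\Psi^0$ and $F=F^0$. If $X_i\in V$ and $|F(X_i)|>B$, then $\Psi^{B^2}\le\Psi$
everywhere, with equality at $F$, and so $F=F^{B^2}$. In all cases
$$
F^2(X_i)\le B^2+\bigl(F^0(X_i)\bigr)^2+\bigl(F^{B^2}(X_i)\bigr)^2,
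$$
which proves \eqref{eq:loo}.

Let $(X_i')$ be an independent copy of the sample, mark the corresponding quantities by
primes, and put $\tau=2BL\lambda$. By \eqref{eq:loo},
$\E(F^2(X_i)+F^2(X_i'))\le4B^2$. Hence
\begin{align*}
\Delta&=\E\frac1n\sum_j\bigl(Y_j'(F)-Y_j(F)\bigr)\\
&\le4\tau B^2+\E\sup_f\Bigl(\frac1n\sum_j\bigl(Y_j'(f)-Y_j(f)\bigr)
-\frac\tau M\sum_i\bigl(f^2(X_i)+f^2(X_i')\bigr)\Bigr).
\end{align*}
Exchanging a block with its copy does not affect the quadratic term. So, for
independent random signs $\eta_1,\dots,\eta_n$, symmetrization and \eqref{eq:contr} give
\begin{align*}
\Delta&\le4\tau B^2+2\,\E\sup_f\Bigl(\frac1n\sum_j\eta_jY_j(f)-\tau\|f\|_M^2\Bigr)\\
&\le4\tau B^2+2\,\E\sup_f\frac1M\sum_i\bigl(L\eta_{j(i)}u_f(X_i)-\tau f^2(X_i)\bigr),
\end{align*}
where $j(i)$ is the index of the block that contains $i$.

Since $0\le\E u_f\le1$, replacing $u_f$ by $u_f-\E u_f$ changes the last expectation by
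at most $L/\sqrt n$. Since $\|f\|\le1$, each centred summand is at most
$$
\tau+\E_{X_i'}\Bigl(L\eta_{j(i)}\bigl(u_f(X_i)-u_f(X_i')\bigr)
-\tau f^2(X_i)-\tau f^2(X_i')\Bigr).
$$
Apply Jensen's inequality and symmetrize again, this time exchanging individual points.
It follows that
$$
\Delta\le4\tau B^2+\frac{2L}{\sqrt n}+2\tau
+4\,\E\sup_f\frac1M\sum_i\bigl(L\eps_iu_f(X_i)-\tau f^2(X_i)\bigr).
$$
Finally, $u_f$ is a $2B$-Lipschitz function of $f\IND_V$. By \eqref{eq:contr} and
\eqref{eq:offset}, the last expectation is at most $2BL\lambda$. Therefore
$\Delta\le(8B^3+12B)L\lambda+2L/\sqrt n$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:intro} and \ref{thm:vote}}

\begin{Lemma}\label{lem:means}
Let $0<\xi\le1/4$ and $0<t\le1$, and let $B$ be an $(m,\xi)$-cutoff for $H$ and $r$.
\begin{description}
\item{$(1)$} If $H$ is star-shaped around $0$, $R_N(V,r)\le(\xi/B)^6/1600$, $nm\ge N$
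and $n\ge16\xi^{-6}$, then
$$
\E\,Q_{n,m}(r,t-2\xi)\ge q_m(V,r,t)-2\xi .
$$
\item{$(2)$} If $H$ is convex and symmetric, $V^c$ is invisible with parameters
$(N,r,\rho)$ and $nm\le\xi^4\rho^2N/(27B^2)$, then
$$
\E\,Q_{n,m}\bigl(\rho r/(4B),\,t+4\xi\bigr)\le q_m(V,r,t)+3\xi .
$$
\end{description}
\end{Lemma}

\begin{proof}
Again let $r=1$. We may assume that $H$ has a member of norm at least $1$.

$(1)$ The claim is trivial if $t\le2\xi$. Otherwise, let $\chi$ equal $0$ on
$[0,(t-2\xi)^2]$, equal $1$ on $[(t-\xi)^2,\infty)$, and be linear in between. It is
$\xi^{-2}$-Lipschitz. If $f\in H$ and $\|f\|\ge1$, then $\bar f\in H\cap D$ and
$Y_j(\bar f)\le\IND_{\{\|\bar f\|_{I_j}\ge t-2\xi\}}$. Moreover,
$$
\Bigl(\frac1m\sum_{i\in I_j}u_{\bar f}(X_i)\Bigr)^{1/2}
\ge\|\bar f\IND_V\|_{I_j}-\|\bar f\IND_{\{|\bar f|>B\}}\|_{I_j},
$$
so $\E Y_j(\bar f)\ge q_m(V,1,t)-\xi$. By Lemma~\ref{lem:visible},
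$\Delta\le\xi/2+\xi/2$, and the claim follows.

$(2)$ Fix $f\in H$ with $\|f\|\ge1$ and apply Lemma~\ref{lem:erase} with $s=nm$,
$\beta=\xi$ and $\gamma=\xi^{3/2}$. Outside an event of probability $\xi$ we obtain $f'$
with $\|f'\|\ge1-\xi$, and with $\|e\|_{I_j}>\xi$ for at most $\xi n$ blocks. Consider
any other block on which $\|\bar f\IND_V\|_{I_j}<t$ and
$\|\bar f\IND_{\{|\bar f|>B\}}\|_{I_j}\le\xi$. By \eqref{eq:erase},
$$
\frac{\|f'\|_{I_j}}{\|f'\|}<\frac{t+2\xi}{1-\xi}\le t+4\xi .
$$
A multiple of $f'$ belongs to $H$ and has norm at least $\rho/(4B)$. Therefore
$$
\E\,Q_{n,m}\bigl(\rho/(4B),t+4\xi\bigr)\le\Pr\bigl(\|\bar f\IND_V\|_m\ge t\bigr)+3\xi ,
$$
and it remains to take the infimum over $f$.
\end{proof}

Changing one block changes $Q_{n,m}$ by at most $1/n$. By the bounded differences
inequality \cite{BLM}, for either choice of sign,
\begin{equation}\label{eq:mcd}
\Pr\bigl(\pm(Q_{n,m}-\E Q_{n,m})\ge\xi\bigr)\le\exp(-2\xi^2n).
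\end{equation}
Note also that $Q_{n,m}(r,t)$ and $\theta_N(r)$ are nondecreasing in $r$.

\begin{proof}[Proof of Theorem \ref{thm:vote}]
Take $C=27\cdot6400^2$. Then $K\ge27B^4/(\xi^4\rho^2)$, and in particular $K\ge4B/\rho$
and $K\ge16\xi^{-6}$. Both parts of Lemma~\ref{lem:means} apply to $V$, and
\eqref{eq:mcd} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Let $m=1$ and $B=\xi^{-1/2}$, which is a cutoff for every class. Statement
\eqref{eq:esb} says that $Q_{N,1}(r,\kappa)\ge\delta$. Part $(1)$ follows from
Lemma~\ref{lem:means}$(1)$ and \eqref{eq:mcd}, with $c=1/1600$.

For part $(2)$, the hypothesis and \eqref{eq:mcd} imply that
$\E Q_{N,1}(r,\kappa)\ge\delta-\xi$. Let $C=432$, and let $V$ be given by
Theorem~\ref{thm:main} with the parameters $(KN,Kr,\rho/4)$. Then $R_{KN}(V,Kr)\le\rho$.
Lemma~\ref{lem:means}$(2)$ applies with these parameters, $n=N$ and $t=\kappa-4\xi$, and
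the radius in its conclusion is $\rho Kr/(16B)\ge r$. Hence
$\delta-\xi\le q_1(V,Kr,\kappa-4\xi)+3\xi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:theta}]
Apply Lemma~\ref{lem:visible} with $m=1$, $n=N_2$, $\rho_0=4\rho$ and
$\chi(x)=\min\{x/B^2,1\}$. It gives
$$
\E\sup_{f\in H\cap D}\Bigl(\E u_f-\frac1{N_2}\sum_{i=1}^{N_2}u_f(X_i)\Bigr)
\le\frac{\xi^3}2+\frac2{\sqrt{N_2}} .
$$
For $f\in H$ with $\|f\|\ge1$ we have $u_{\bar f}\le\bar f^2$ and
$\E u_{\bar f}\ge\|\bar f\IND_V\|^2-\xi^2$. Since $N_2\ge N\ge K\ge16\xi^{-2}$, the
right-hand inequality follows.

For the left-hand one, fix $f\in H$ with $\|f\|\ge1$ and apply Lemma~\ref{lem:erase} with
$s=N_1$, $\beta=\xi^2/B^2$ and $\gamma=\xi$. When its conclusion holds,
$$
\theta_s(1/K)\le(1-\xi)^{-2}
\bigl(\|\bar f\IND_V\|_s+\|\bar f\IND_{\{|\bar f|>B\}}\|_s+\xi\bigr)^2 .
$$
By Minkowski's inequality, the mean of the right-hand side is at most
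$$
(1-\xi)^{-2}(\|\bar f\IND_V\|+2\xi)^2\le(\|\bar f\IND_V\|+4\xi)^2
\le\|\bar f\IND_V\|^2+12\xi .
$$
On the complementary event use
$\theta_s(1/K)\le\|\bar f\|_s^2\le B^2+\|\bar f\IND_{\{|\bar f|>B\}}\|_s^2$. That event
contributes at most $B^2\beta+\xi^2\le\xi$ to the mean.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conc}}

Lemma~\ref{lem:var} is used to shrink the Euclidean radius of the index set without
losing the Rademacher average. After that, the net argument from Milman's proof of
Dvoretzky's theorem \cite{MS} applies.

Normalize so that $Kr=1$, and suppose that the Rademacher average in question exceeds
$\rho$. Put $\alpha=\rho\sqrt\delta/8$ and $\xi=\kappa\delta\alpha/(16\rho)$. Let
$\gamma>0$ be small enough in terms of $\sigma,\kappa,\delta,\rho$, and let
$K\ge\max\{\gamma^{-2},4/\alpha\}$. Denote the Euclidean norm by $|\cdot|$, and set
$$
|x|_*=\max_{t\in T,\ |t|\le\gamma}\langle t,x\rangle,\qquad
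S=\Bigl|\frac1N\sum_{i=1}^N\eps_iX_i\Bigr|_*,\qquad A=\E S .
$$

As in Lemma~\ref{lem:W}, there is a random $F\in T$ with $|F|\le1$ that satisfies (R1)
and (R2) for a sample of size $KN$, and for which $\E\eps_1\langle F,X_1\rangle>\rho$. The
vector $h=\E(F|Z_1,\dots,Z_N)$ belongs to $T$, and by Lemma~\ref{lem:var},
$\E|h|^2\le1/K\le\gamma^2$. Therefore
$$
\rho<\E\Bigl\langle h,\frac1N\sum_{i=1}^N\eps_iX_i\Bigr\rangle
\le\E\bigl(\max\{1,|h|/\gamma\}\,S\bigr)\le(2\E S^2)^{1/2}.
$$
The function $|\cdot|_*$ is convex and $\gamma$-Lipschitz, and $\eps_iX_i$ has the law of
$X$. By the Efron--Stein inequality, $\operatorname{Var}(S)\le2\sigma^2\gamma^2$. Hence
$A\ge\rho/2$ when $\gamma\le\rho/(3\sigma)$.

For $b\in[-1,1]^N$ let $\Phi(b)=|\sum_ib_iX_i|_*$. The function $\E\Phi(b)$ is convex,
and invariant under permutations and sign changes of the coordinates. Thus
$A\sum_i|b_i|\le\E\Phi(b)\le AN$. Given the past, the $i$-th martingale difference of
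$\Phi(b)$ is a centred, convex, $\gamma$-Lipschitz function of $X_i$. By Bernstein's
inequality for martingales, if $\sigma\gamma\le\xi\rho/2$ then
$$
\Pr\bigl(|\Phi(b)-\E\Phi(b)|>\xi AN\bigr)\le2\exp\bigl(-c\xi\rho N/(\sigma\gamma)\bigr).
$$
Take a $\xi$-net of the cube in the supremum norm that contains the vertices and has at
most $(3/\xi)^N$ points. If $\gamma$ is small enough, then with probability larger than
$3/4$ the deviation is at most $\xi AN$ at every point of the net. On that event
$\Phi\le2AN$ at the vertices, and so on the whole cube. Approximating $b$ by a point of
the net gives $\Phi(b)\ge A(\sum_i|b_i|-4\xi N)$ for every $b\in[-1,1]^N$. As $\Phi\ge0$,
one may replace $A$ by $\rho/2$ here. By the minimax theorem, for every
$y\in[-\rho/2,\rho/2]^N$,
\begin{equation}\label{eq:l1}
\min_{t\in T,\ |t|\le\gamma}\sum_{i=1}^N|y_i-\langle t,X_i\rangle|
=\max_{b\in[-1,1]^N}\bigl(\langle b,y\rangle-\Phi(b)\bigr)\le2\rho\xi N .
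\end{equation}

Fix $t_0\in T$ with $|t_0|=\alpha$. Since
$\Pr(|\langle t_0,X\rangle|>\rho/2)\le\delta/16$, with probability at least $3/4$ there
are at most $\delta N/4$ indices for which $|\langle t_0,X_i\rangle|>\rho/2$. Put $y_i=0$
for these indices and $y_i=-\langle t_0,X_i\rangle$ for the others. Let $t$ be the
minimizer in \eqref{eq:l1} and let $t'=(t_0+t)/2\in T$. If $\gamma\le\alpha/2$ then
$|t'|\ge\alpha/4\ge r$. By \eqref{eq:l1}, the number of indices with
$|\langle t',X_i\rangle|\ge\kappa|t'|$ is at most
$$
\frac{\delta N}4+\frac{4\rho\xi N}{\kappa\alpha}=\frac{\delta N}2 .
$$
So \eqref{eq:esb} fails with probability larger than $1/2$, a contradiction. \qed

\end{document}
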